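# Frugal Markov Strategies for Rational and Convergent Defense: The Cost of Adaptation in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender in a finite discounted zero-sum Markov game is rational if it learns a best response to every stationary attacker, and convergent if it reaches a Nash equilibrium (NE) in self-play. We study how much such a defender must change its strategy over an infinite horizon. For every known irreducible game with observed actions, we determine the minimax expected number of changes against stationary attackers. It is the value of a finite linear program, and we approach it with a strategy that also settles on an exact NE in self-play. We then treat unknown games with hidden actions in which the defender can reach every state. With $|S|$ states and $m$ defending actions, we give a rational and convergent strategy whose expected movement in total variation is $O(|S|\log m)$ against stationary attackers and $O(|S|\sqrt m\log m)$ in self-play, where both sides follow a common timetable. If the attacker has at least $m$ actions and payoffs may be noisy, the first bound is optimal in the worst case, and the second is optimal up to a factor $O(\log m)$.**

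***Index Terms*—Markov games, multiagent learning, switching cost, intrusion detection.**

## I. Introduction

A control system must be defended against opponents whose behavior is not known in advance. Hao *et al.* [11] model false voltage injection in a smart grid as a zero-sum Markov game. Their adaptive Markov strategy (AMS), which builds on AWESOME [8], comes with two almost-sure guarantees: it ends at a best response against a fixed attacker, and at an NE in self-play.

These guarantees do not say how much adaptation is needed, although every change of strategy reconfigures a running system. The analysis of AMS waits for a random guess among the $m^{|S|}$ pure strategies to be a best response, so it gives at best an exponential bound on the number of restarts. Later work on rational and convergent learning has concentrated on speed and on weaker feedback [6], [16], [18], [19]. To our knowledge, none of it bounds the total adaptation over an infinite horizon or shows how much is unavoidable.

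We strengthen both guarantees in this direction. Let $m$ and $n$ be the numbers of defending and attacking actions, let $H_m=\sum_{i\le m}1/i$, and fix any $\alpha\in(0,1)$.

1. *Known irreducible games with observed actions.* We associate a number $\kappa(G)$ with each game $G$. Our frugal Markov strategy (FMS) settles on an exact best response to every stationary attacker after at most $\kappa(G)+\alpha$ expected changes. In self-play it settles on an exact NE, even if the two sides precompute different equilibria. No rational strategy has a worst case below $\kappa(G)$. Thus, game by game, convergence adds nothing to the cost of rationality (Theorems 1–3).

2. *Unknown games with hidden actions, where the defender can reach every state.* A second strategy, blind FMS, is rational and convergent. Its expected movement is at most $|S|(H_m-1)+\alpha$ against stationary attackers, and at most $19|S|\sqrt m\ln m+\alpha$ in self-play with a common timetable. For $n\ge m$ and noisy payoffs, we prove worst-case lower bounds of $|S|(H_m-1)$ and $|S|\sqrt m/4$, respectively. Learning an equilibrium therefore costs exponentially more per state than learning a best response (Theorems 4 and 5, Proposition 1).

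Irreducibility is not stated in [11], but the variance bound used there presumes that every state keeps being sampled. We show that exact settling can be impossible without such an assumption.

Section II fixes the model. Section III gives the strategies and their properties, Section IV evaluates the bounds on explicit games, and Section V concludes.

## II. Problem Formulation

### A. Threat Model

In the application of [11], the attacker distorts a voltage reading, the defender sets a detection threshold, and the state records whether load is being shed. We use only the resulting game, in two information settings.

*1) Known game:* Each player knows the payoffs and transitions, and sees the states and both actions. This is the setting of [11].

*2) Unknown game:* Each player knows the state set, the two action counts and the discount factor. It sees the states and its own realized payoffs, but not the opponent's actions.

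### B. Markov Games

A game $G$ has a finite state set $S$, $m\ge2$ defending actions $d$, $n\ge2$ attacking actions $a$, transitions $P(s'|s,d,a)$, and a discount factor $\delta\in[0,1)$. The defender receives a possibly random payoff in $[0,1]$ with mean $R(s,d,a)$. The attacker receives one minus that payoff. Play follows a single trajectory from a fixed initial state.

A *stationary* strategy assigns a distribution over actions to each state. Let $\Delta_m$ be the set of distributions over defending actions, and let $Y$ be the set of stationary attacking strategies. We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $\rho(y,y')=\max_s\mathrm{TV}(y(s),y'(s))$.

By Shapley's theorem [17], the equations

$$Q_G(s,d,a)=R(s,d,a)+\delta\sum_{s'}P(s'|s,d,a)\,\mathrm{val}\,Q_G(s')$$

have a unique solution, where val is the value of a matrix game. A stationary strategy is minimax from every state exactly when it is optimal in every matrix $Q_G(s)$. Any two such strategies, one for each player, form an NE.

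Fixing $y\in Y$ gives a Markov decision process with optimal values $V_y(s)$ and $Q_y(s,d)$. Put $g_y(s,d)=V_y(s)-Q_y(s,d)$. The discounted value $V(s,\phi,y)$ of a stationary strategy $\phi$ satisfies

$$V_y(s)-V(s,\phi,y)\ge\sum_d\phi(s,d)\,g_y(s,d).\tag{1}$$

We call $\phi$ a *best response* if it attains $V_y$ from every state. This holds exactly when it uses only actions with $g_y=0$. The set $F(y)$ of pure best responses is therefore a product over states.

*Definition 1:* A game is *irreducible* if every pair of stationary strategies induces an irreducible chain on $S$. It is *reachable* if this holds whenever the defender's strategy is fully mixed.

*Lemma 1:* Let $\Lambda=|S|/(1-\delta)^2$. If the entries of $R$ and $P$ in two games $G,G'$ differ by at most $\epsilon$, then $\|Q_G-Q_{G'}\|_\infty\le\Lambda\epsilon$. Moreover, $\|g_y-g_{y'}\|_\infty\le2\Lambda\rho(y,y')$.

*Proof:* Values lie in $[0,1/(1-\delta)]$ and val is 1-Lipschitz, so

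$$\|Q_G-Q_{G'}\|_\infty\le\epsilon+\frac{\delta|S|\epsilon}{1-\delta}+\delta\|Q_G-Q_{G'}\|_\infty .$$

Rearranging gives the first claim. The decision processes induced by $y$ and $y'$ are games with one attacking action whose entries differ by at most $\rho(y,y')$. The same estimate applied to them gives the second claim. ∎

## III. Adaptive Protection

Before round $t$, a *learning strategy* chooses a stationary strategy $\phi_t$ from its observations and private randomness. It then draws its action from $\phi_t$. Following [3] and [11], we ask for two properties.

*Rationality:* Against every $y\in Y$, $\phi_t$ converges almost surely to a best response.

*Convergence:* In self-play, the pair of strategies converges almost surely to an NE.

A strategy *settles* if $\phi_t$ is eventually constant. Let $\phi^\otimes$ be the distribution on pure strategies that draws the action at each state independently from $\phi$.

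*Definition 2:* The *number of changes* and the *movement* are

$$N=\sum_{t\ge1}\mathbf 1\{\phi_{t+1}\ne\phi_t\},\qquad L=\sum_{t\ge1}\mathrm{TV}(\phi_t^\otimes,\phi_{t+1}^\otimes).$$

Clearly $L\le N$. We also use the elementary inequalities

$$\rho(\phi,\psi)\le\mathrm{TV}(\phi^\otimes,\psi^\otimes)\le\sum_s\mathrm{TV}(\phi(s),\psi(s)),\tag{2}$$

$$1-i'/i\le H_i-H_{i'}\qquad(1\le i'\le i).\tag{3}$$

Earlier results measure other quantities. In unknown irreducible games, Zhang [19] obtains rationality and a duality gap of $\tilde O(t^{-1/4})$, improving on [6] and [18]. In unknown matrix games with observed actions, Hait *et al.* [10] obtain $\tilde O(t^{-1/2})$ with $O(\log t)$ updates. For a single agent, $O(\log\log t)$ switches suffice for square-root regret [15]. These counts grow with the horizon.

We borrow several ideas. Kelly and Mayo-Wilson [12], [13] study retractions in statistical inference. Keeping the simplest hypothesis until it is refuted, and forcing retractions by ever smaller perturbations, come from that line of work. The harmonic bound is the one for uniform metrical task systems [2], and action elimination is from [9]. Restarting at an equilibrium is from [8], and our sweeps are the covers of [19]. Lemma 4 and the Hadamard construction in Theorem 5 adapt the nested convex body chasing of Bubeck *et al.* [5].

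### A. FMS: Frugal Markov Strategy

We first define $\kappa(G)$. For a pure strategy $\pi$, the value $V(s,\pi,y)$ is a continuous rational function of $y$. Hence each region $\{y:\pi\in F(y)\}$ is closed and semi-algebraic.

A compact semi-algebraic set is semi-algebraically homeomorphic to a finite simplicial complex of the same dimension. The homeomorphism can be chosen so that finitely many given semi-algebraic subsets correspond to unions of open simplices [1, Th. 9.2.1]. Fix such a triangulation of $Y$ for the regions above, and call the images of the open simplices *cells*. On each cell $\sigma$, the map $F$ has a constant value $F(\sigma)$.

Write $\sigma\le\tau$ if $\sigma$ meets the closure of $\tau$. In that case $\sigma$ lies in the closure of $\tau$, and $F(\tau)\subseteq F(\sigma)$. The *star* $\bigcup_{\tau\ge\sigma}\tau$ of $\sigma$ is open in $Y$. A *chain* is a possibly empty sequence $\sigma_1<\dots<\sigma_j$. Its length is at most $\ell=|S|(n-1)+1$.

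*Definition 3:* A *plan* assigns to each chain $c$ a distribution $p_c$ on pure strategies, supported on $F(\sigma)$ if $c$ ends in $\sigma$. With $c|i$ denoting the prefix of length $i$, set

$$\kappa(G)=\min_{\text{plans}}\ \max_c\ \sum_{i=1}^{|c|}\mathrm{TV}(p_{c|i-1},\,p_{c|i}).\tag{4}$$

This is a finite linear program.

We next describe how data are collected. Time is divided into *sweeps*. A sweep ends as soon as a round has been played in every state during that sweep. The first round at each state is *recorded*. Our strategies change only between sweeps.

FMS groups sweeps into *sessions*. Put

$$M=|S|(m+n)+4,\qquad \beta=\frac{\alpha}{2M},\qquad r_k^2=\frac{1}{2^{k+1}}\ln\frac{2^{m+n}|S|k(k+1)}{\beta}.$$

*Check* $k\ge1$ takes place after $2^k$ sweeps of the session. Let $\hat y_k(s)$ be the empirical distribution of the attacker's $2^k$ recorded actions at $s$, and put

$$B_k=\{y\in Y:\rho(y,\hat y_k)\le r_k\},\qquad U_k=B_1\cap\dots\cap B_k.$$

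Define $B'_k$ and $U'_k$ in the same way from the defender's recorded actions. Both players can compute all these sets. The defender is *alarmed* if $U_k=\emptyset$, and the attacker is alarmed if $U'_k=\emptyset$.

An action $d$ is *refuted* at state $s$ and check $k$ if $g_{\hat y_k}(s,d)>2\Lambda r_k$. By Lemma 1, for every $y\in B_k$,

$$g_y(s,d)=0\ \Rightarrow\ \text{not refuted},\qquad g_y(s,d)>4\Lambda r_k\ \Rightarrow\ \text{refuted}.\tag{5}$$

*Definition 4:* A *selector* is a randomized rule that holds a pure strategy. It reads $\hat y_1,\hat y_2,\dots$ for as long as $U_k\ne\emptyset$, and may replace its strategy after each input. It is *valid with cost* $\lambda$ if, for every fixed input:

- it makes at most $|S|(m+n)$ replacements, and at most $\lambda$ in expectation;
- if all $U_k$ are nonempty, its final strategy is a best response to the unique point of $\bigcap_kU_k$.

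*Lemma 2:* Every game has a valid selector with cost $\kappa(G)$.

*Proof:* Say that $U_k$ *points to* $\sigma$ if it meets $\sigma$ and lies in the star of $\sigma$. Suppose $U_k$ points to $\sigma$, $U_{k'}$ points to $\tau$, and $k\le k'$. Then $\tau$ meets the star of $\sigma$, so $\sigma\le\tau$. Thus each set points to at most one cell, and the distinct cells pointed to form a chain.

Fix an optimal plan, and draw the initial strategy from $p_\emptyset$. When a new cell $\tau$ extends the current chain $c$, pass from $p_c$ to $p_{c\tau}$ by a maximal coupling. For a fixed input, this replaces the strategy with probability $\mathrm{TV}(p_c,p_{c\tau})$. There are at most $\ell$ replacements, and at most $\kappa(G)$ in expectation.

If all $U_k$ are nonempty, they shrink to a point $y$ in some cell $\tau$. The star of $\tau$ is a neighborhood of $y$, so $U_k$ eventually points to $\tau$. The final strategy then lies in $F(\tau)=F(y)$. ∎

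Algorithm 1 is written for the defender. An attacker runs it with the roles exchanged and the same $\alpha$.

**Algorithm 1: FMS**

1. Compute any stationary minimax strategy $x^*$.
2. Start a session by discarding all data and resetting the selector. In the first session, follow the selector. In later sessions, begin with $x^*$.
3. At each check $k$, apply the relevant case.
   - *If $U_k\ne\emptyset$,* update the selector. If you are still holding $x^*$ and an action in its support is refuted, follow the selector from now on.
   - *If $U_k=\emptyset$ and $U'_k\ne\emptyset$,* begin or continue the following *signal*. Play action 1 everywhere until a check at which every $x\in B'_k$ has $x(s,1)>1/2$ for all $s$. Then play action 2 everywhere.
   - *If $U_k=U'_k=\emptyset$,* go to step 2.

In AMS, a player's own change of strategy can trigger a restart. In FMS a restart needs both alarms, so adapting to a fixed attacker does not cause one. The signal keeps the players synchronized in self-play.

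### B. Properties of FMS

In an irreducible game, a sweep played with stationary strategies ends almost surely. Hence all sweeps end in the situations considered below.

*Lemma 3:* Let the defender use FMS with a valid selector in an irreducible game.

(a) If the attacker's recorded actions in a session are independent draws from $y$, then $y\in B_k$ for all $k$ with probability at least $1-\beta$.

(b) If the defender is alarmed, the session ends.

(c) If a session never ends, then $\hat y_k$ converges and the defender settles on a best response to the limit.

*Proof:* (a) Apply Hoeffding's inequality to each subset of actions at each state. This bounds the probability of $y\notin B_k$ by $2^n|S|\exp(-2^{k+1}r_k^2)\le\beta/(k(k+1))$. Now sum over $k$.

(b) Once empty, $U_k$ stays empty. Suppose the session continues forever. Playing action 1 drives its frequency to one, and $r_k\to0$, so the first part of the signal finishes. Playing action 2 then drives that frequency to zero. Two of the sets $B'_k$ are therefore disjoint, so $U'_k$ becomes empty, a contradiction.

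(c) By (b), all $U_k$ are nonempty. They shrink to a point $y$, and $\hat y_k\to y$. If the defender eventually follows the selector, the claim follows from validity. Otherwise no action in the support of $x^*$ is ever refuted, and (5) shows that $x^*$ is a best response to $y$. ∎

*Theorem 1:* Let $G$ be known and irreducible, and let the defender use FMS with a valid selector of cost $\lambda$. Against every stationary attacker, the defender almost surely settles on a best response, and $\mathbb E[N]\le\lambda+\alpha$. In particular, the selector of Lemma 2 gives

$$\mathbb E[N]\le\kappa(G)+\alpha.$$

*Proof:* Let the attacker use $y$. Draw in advance one independent action from $y(s)$ for every sweep and every state $s$, and use it in the corresponding recorded round. This leaves the law of play unchanged.

By Lemma 3(a), each session alarms the defender with conditional probability at most $\beta$. Hence there is almost surely a last session, and the expected number of alarms is at most $\beta/(1-\beta)\le2\beta$. In the last session $\hat y_k\to y$, by the strong law applied to each possible starting sweep. Lemma 3(c) gives the first claim.

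Every check uses the same number of samples from each state. The selector's input in the first session is therefore a function of the pre-drawn actions alone. It is independent of the selector's randomness, even though that randomness affects the trajectory. So the expected number of changes before the first alarm is at most $\lambda$.

After an alarm, and before the next one, there are at most $M$ changes: two for the signal, one to adopt $x^*$, one to leave it, and those of the selector. Thus $\mathbb E[N]\le\lambda+2\beta M=\lambda+\alpha$. ∎

*Theorem 2:* Let $G$ be known and irreducible. If both players use FMS, with any valid selectors and any minimax strategies $x^*$ and $y^*$, they almost surely settle on an NE.

*Proof:* The players have the same sessions, and each session after the first begins with $(x^*,y^*)$. Draw its recorded actions in advance from these strategies, to be used while the players keep them. With conditional probability at least $1-2\beta$, the draws give $y^*\in B_k$ and $x^*\in B'_k$ for all $k$. The two strategies are best responses to each other. On this event, (5) and induction over the checks show that neither player changes strategy or is alarmed. Hence there is almost surely a last session.

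In that session, by Lemma 3(c), the players settle on strategies $x$ and $y$, each a best response to the opponent's limiting frequencies. By the strong law for bounded martingale differences, applied to each possible starting sweep, these frequencies are $y$ and $x$. So $(x,y)$ is an NE. ∎

The lower bound needs only a weak form of rationality and no assumption on the transitions.

*Theorem 3:* Let $G$ be any game. Suppose that a learning strategy, which may know $G$ and see all actions, satisfies $\max_s\,(V_y(s)-V(s,\phi_t,y))\to0$ in probability against every $y\in Y$. Then

$$\sup_y\mathbb E_y[N]\ge\sup_y\mathbb E_y[L]\ge\kappa(G).$$

*Proof:* We extract a plan from the strategy. By (1), $\mathbb E_y[\phi_t^\otimes(F(y))]\to1$ for every $y$.

Fix $\eta\in(0,1)$. Put $t_\emptyset=1$ and $p_\emptyset=\mathbb E[\phi_1^\otimes]$, which does not depend on $y$. For each chain $c=b\tau$, in order of length, make the following choices.

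- Choose $y_c\in\tau$. If $b$ is nonempty, require $\rho(y_c,y_b)\le\eta/t_b$. This is possible because $y_b$ lies in the closure of $\tau$.
- Choose $t_c>t_b$ such that $\mathbb E_{y_c}[\phi_{t_c}^\otimes]$ gives $F(\tau)$ mass at least $1-\eta$.
- Let $p_c$ be this distribution conditioned on $F(\tau)$.

Let $b$ be any nonempty prefix of $c$. Then $\rho(y_c,y_b)\le\ell\eta/t_b$. Coupling the attacker's actions shows that the laws of the first $t_b$ rounds under $y_c$ and $y_b$, including the private randomness, are within $\ell\eta$ in total variation. Therefore

$$\mathrm{TV}\big(p_b,\ \mathbb E_{y_c}[\phi_{t_b}^\otimes]\big)\le(\ell+1)\eta.$$

This also holds for the empty prefix. Convexity of TV and the triangle inequality now give

$$\sum_{i=1}^{|c|}\mathrm{TV}(p_{c|i-1},p_{c|i})\le\mathbb E_{y_c}[L]+2\ell(\ell+1)\eta.$$

Maximize over $c$ and let $\eta\to0$. ∎

*Corollary 1:* In a known irreducible game, the infimum over rational strategies of $\sup_y\mathbb E_y[N]$ is $\kappa(G)$, and the same holds for $L$. Both infima are unchanged if the strategy must settle against stationary attackers and settle on an NE in self-play. In particular, $\kappa(G)$ does not depend on the triangulation for such games.

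### C. Blind FMS for Unknown Games

Blind FMS never tests whether the opponent is learning. It adds small probes to its strategy on a fixed timetable, and estimates the game as if the opponent did the same. In self-play this recovers $G$. Against a stationary $y$, it recovers the game in which every attacking action has the effect of $y$, and the minimax strategies of that game are the best responses to $y$. Linearity is used in a related way in [7] to recover feedback from mixtures.

We need a way to follow a shrinking set of near-minimax strategies with little movement. The next lemma specializes the method of [5] to the simplex. Its proof uses two published facts.

- *Grünbaum's inequality* [14]. A closed half-space containing the barycenter of a log-concave probability density has mass at least $1/e$.
- *The Brascamp–Lieb inequality* [4]. For a density proportional to $e^{-\Psi}$ on a convex domain, with $\nabla^2\Psi$ positive definite, $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$.

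*Lemma 4:* There is an online rule that, given nonempty compact convex sets $\Delta_m\supseteq K_1\supseteq K_2\supseteq\cdots$, outputs $z_j\in K_j$ with $\sum_j\mathrm{TV}(z_j,z_{j+1})\le15\sqrt m\ln m$.

*Proof:* Put $r=m^{-4}$ and $K^+=(1-r)K+r\Delta_m$. Let $\mu$ be the probability measure on $\Delta_m$ with density proportional to $\exp(-m\sum_dx_d\ln x_d)$. Its density varies by a factor of at most $m^m$, and $K_j^+$ contains a translate of $r\Delta_m$. Hence $\mu(K_j^+)\ge m^{-5m}$.

The rule works in phases. At the start of a phase, let $\nu$ be $\mu$ conditioned on the current set $K_j^+$, and let $\bar x$ be its barycenter. The phase lasts while $\bar x\in K_j^+$. During the phase, output the Steiner point of the nonempty convex set

$$C_j=\{x\in K_j:\ \bar x\in(1-r)x+r\Delta_m\}.$$

The Steiner point of $C$ is $\mathbb E[\xi\,h_C(\xi)]$, where $\xi$ is standard normal in $\mathbb R^m$ and $h_C(\xi)=\max_{x\in C}\langle\xi,x\rangle$. Integration by parts shows that it equals $\mathbb E[\nabla h_C(\xi)]$, so it lies in $C$.

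*Movement within a phase.* The sets $C_j$ are nested and lie in a translate of $-\frac r{1-r}\Delta_m$. Their support functions at $\xi$ therefore decrease by at most $\frac r{1-r}\|\xi\|_1$ in total. The outputs thus move by at most $\frac r{1-r}\mathbb E\|\xi\|_1^2\le\frac{rm^2}{1-r}$. Each output is within TV distance $r$ of $\bar x$. So each phase adds at most $\frac{rm^2}{1-r}+2r\le2m^{-2}$ to the movement of the barycenters.

*Number of phases.* When a phase ends at step $j$, put $w=-\ln\nu(K_j^+)$. Some closed half-space contains $\bar x$ and misses $K_j^+$, so $w\ge-\ln(1-1/e)>0.45$. The values of $w$ sum to at most $5m\ln m$. Hence there are at most $12m\ln m$ phases.

*Movement of the barycenters.* In a direction $v$, the Hessian of the potential is $m\sum_dv_d^2/x_d\ge m\|v\|_1^2$. Let $\|u\|_\infty\le1$. Brascamp–Lieb, applied in the affine hull of $\Delta_m$, bounds the variance of $\langle u,x\rangle$ by $1/m$ under $\nu$ and under every exponential tilt of $\nu$. Integrating twice gives

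$$\ln\mathbb E_\nu e^{\theta\langle u,x-\bar x\rangle}\le\theta^2/(2m).$$

The next barycenter $\bar x'$ is the mean of $\nu$ on a set of mass $e^{-w}$. By Jensen's inequality, $\theta\langle u,\bar x'-\bar x\rangle\le w+\theta^2/(2m)$. Optimizing over $\theta$ and $u$ yields

$$\mathrm{TV}(\bar x,\bar x')\le\sqrt{w/(2m)}\le w/\sqrt{0.9\,m}.$$

The total movement is at most $6\sqrt m\ln m+24(\ln m)/m\le15\sqrt m\ln m$. ∎

For epochs $j\ge1$, put

$$\epsilon_j=2^{-j}\epsilon_0,\qquad \epsilon_0=\frac{\alpha}{10|S|(m+n)^2},\qquad T_j=\left\lceil\frac8{\epsilon_j^{6}}\ln\frac{2(m+1)(n+1)|S|(|S|+1)}{\epsilon_j}\right\rceil .$$

The *outcome* of a round is the vector in $[0,1]^{1+|S|}$ formed by the payoff and the indicator of the next state. We identify a game with its array of mean outcomes. Let $e_d$ be the strategy that always plays $d$.

**Algorithm 2: Blind FMS**

Start with $K(s)=\Delta_m$ and a uniform base strategy $z$. In epoch $j$, write $\epsilon=\epsilon_j$ and do the following.

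1. Put $x^0=(1-\epsilon)z+\epsilon\cdot\text{uniform}$, and $x^d=(1-\epsilon)x^0+\epsilon e_d$ for $1\le d\le m$.
2. Go through the *slots* $(d,a)\in\{0,\dots,m\}\times\{0,\dots,n\}$ in a fixed order. In slot $(d,a)$, play $x^d$ for $T_j$ sweeps. Let $o_{da}(s)$ be the average recorded outcome at $s$.
3. For $d,a\ge1$, compute
$$\hat G(s,d,a)=\epsilon^{-2}\big[o_{da}-(1-\epsilon)o_{d0}-(1-\epsilon)o_{0a}+(1-\epsilon)^2o_{00}\big](s).\tag{6}$$
Let $G_j$ be a game nearest to $\hat G$ in the maximum norm.
4. For each $s$, intersect $K(s)$ with
$$X_j(s)=\Big\{x\in\Delta_m:\ \min_a\sum_dx_dQ_{G_j}(s,d,a)\ge\mathrm{val}\,Q_{G_j}(s)-4\Lambda\epsilon\Big\}.$$
If the result is empty, *reset* $K(s)$ to $\Delta_m$.
5. If $K(s)$ contains vertices of $\Delta_m$, let $z(s)$ be their average. Otherwise obtain $z(s)$ from Lemma 4, applied to the vertex-free sets $K(s)$ seen since the last reset (or since the start).

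An attacker using blind FMS follows the same timetable and plays its corresponding strategy $y^a$ in slot $(d,a)$. The states determine the sweeps, so the slots stay aligned without messages.

### D. Properties of Blind FMS

*Theorem 4:* In every unknown reachable game, blind FMS is rational and convergent. Against every stationary attacker,

$$\mathbb E[L]\le|S|(H_m-1)+\alpha.$$

In self-play, the defender's movement satisfies

$$\mathbb E[L]\le19|S|\sqrt m\ln m+\alpha.$$

*Proof:* The defender is always fully mixed, so every sweep ends almost surely. Define the *apparent game* $G^\circ$ to be $G$ in self-play. Against a stationary $y$, define it by $G^\circ(s,d,a)=\sum_{a'}y(s,a')G(s,d,a')$ for every $a$.

*Estimation.* We have $x^d-(1-\epsilon)x^0=\epsilon e_d$. The same identity holds for the attacker in self-play, while a stationary attacker satisfies $y-(1-\epsilon)y=\epsilon y$. Mean outcomes are bilinear in the two strategies. In both cases, therefore, (6) returns $G^\circ$ when the averages are replaced by their means.

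Call epoch $j$ *good* if every coordinate of every average is within $\epsilon_j^3/4$ of its mean. By the Azuma–Hoeffding inequality, a given coordinate fails with probability at most $2\exp(-T_j\epsilon_j^6/8)$. The epoch is thus bad with probability at most $\epsilon_j$, and the number $W$ of bad epochs has $\mathbb E[W]\le\epsilon_0$.

In a good epoch, $\hat G$ is within $\epsilon_j$ of $G^\circ$, so $G_j$ is within $2\epsilon_j$. By Lemma 1, $X_j(s)$ then contains every optimal strategy of the matrix $Q_{G^\circ}(s)$, and all its members are $8\Lambda\epsilon_j$-optimal there. A reset therefore requires a bad epoch since the previous reset, so each state has at most $W$ resets.

*Movement.* Fix a state and an interval between resets. While vertices remain, $z(s)$ moves by at most $H_m-1$, by (3). Passing to Lemma 4 costs at most 1, following it costs at most $15\sqrt m\ln m$, and the reset costs at most 1. The sum is at most $D=19\sqrt m\ln m$.

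In each slot of epoch $j$, the played strategy is within $2\epsilon_j$ of $z$ at every state. By (2), the probes add at most $A=4|S|(m+1)(n+1)\epsilon_0$ to the movement. Hence

$$L\le|S|D(1+W)+A.\tag{7}$$

Against a stationary attacker, the columns of $Q_{G^\circ}(s)$ all equal $Q_y(s,\cdot)$, so some vertex is optimal. If $W=0$, this vertex stays in $K(s)$ forever. Using (7) when $W\ge1$, we get

$$L\le|S|(H_m-1)+2|S|DW+A.$$

Since $D\le19m$, we have $2|S|D\epsilon_0+A\le9|S|(m+n)^2\epsilon_0\le\alpha$. Taking expectations gives both bounds.

*Limits.* Almost surely $W<\infty$, so $L<\infty$ and $\phi_t$ converges. All late epochs are good and have no reset, so they end with $z(s)\in X_j(s)$. As the probes vanish, the limit is minimax in $G^\circ$. Against $y$, it is therefore a best response. In self-play the same argument applies to the attacker, so the two limits form an NE. ∎

The larger movement in self-play cannot be avoided.

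*Theorem 5:* Fix $S$, $\delta$ and $n\ge m$. Consider any two learning strategies that do not know $R$, but may see all actions and communicate. Suppose that in every irreducible game with Bernoulli payoffs, the distance from $\phi_t$ to the defender's minimax set tends to zero in probability. Then in some such game,

$$\mathbb E[L]\ge|S|\sqrt m/4.$$

*Proof:* Let $k$ be the largest power of two with $2k\le m$, so $k>m/4$. Put $\gamma=1/\sqrt k$, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. Label $2k$ defending actions $(b,\pm)$ with $1\le b\le k$. Define $v_i(b,\pm)=\pm\mathsf H_{ib}$, and let $v_i$ vanish on the other actions.

For any signs $\omega\in\{\pm1\}^k$, the vector $u=\gamma\mathsf H^\top\omega/k$ satisfies $\mathsf Hu=\gamma\omega$ and $\|u\|_1\le\sqrt k\|u\|_2=1$. Hence

$$x(b,\pm)=\max(\pm u_b,0)+(1-\|u\|_1)/(2k)$$

defines a distribution with $\omega_i\langle v_i,x\rangle=\gamma$ for all $i$.

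Let transitions be uniform on $S$. For parameters $|\theta_{si}|\le1/4$, give attacking action $i\le k$ the mean payoffs

$$R(s,d,i)=\tfrac12+\theta_{si}v_i(d)-\gamma|\theta_{si}|.$$

The other attacking actions, of which there is at least one, have mean payoff $1/2$. By the previous paragraph, each matrix $R(s)$ has value $1/2$. Since actions do not affect transitions, $\phi$ is minimax exactly when

$$\mathrm{sign}(\theta_{si})\,\langle v_i,\phi(s)\rangle\ge\gamma\quad\text{whenever }\theta_{si}\ne0.\tag{8}$$

Fix $\eta\in(0,1/4)$. Start with $\theta^0=0$ and $t_0=1$, and list the $|S|k$ pairs $(s,i)$. For the $j$th pair, write $f_j(\phi)=\langle v_i,\phi(s)\rangle$. Choose a sign $\omega_j$ with

$$\omega_j\,\mathbb E_{\theta^{j-1}}f_j(\phi_{t_{j-1}})\le0.$$

Obtain $\theta^j$ from $\theta^{j-1}$ by setting $\theta_{si}=\omega_j\eta/t_{j-1}$. By (8) and the hypothesis, there is $t_j>t_{j-1}$ with

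$$\omega_j\,\mathbb E_{\theta^j}f_j(\phi_{t_j})\ge\gamma-\eta.$$

Let $\theta$ be the final parameter. Mean payoffs under $\theta$ and $\theta^j$ differ by at most $2\eta/t_j$. Coupling the Bernoulli payoffs shows that the laws of the first $t_j$ rounds are within $2\eta$ in total variation. Since $|f_j|\le1$, it follows that

$$\omega_j\,\mathbb E_\theta\big[f_j(\phi_{t_j})-f_j(\phi_{t_{j-1}})\big]\ge\gamma-9\eta.$$

We have $|f_j(\phi)-f_j(\psi)|\le2\rho(\phi,\psi)$. By (2), the expected movement between $t_{j-1}$ and $t_j$ is therefore at least $(\gamma-9\eta)/2$. Summing gives $\mathbb E_\theta[L]\ge|S|(\sqrt k-9k\eta)/2$, which exceeds $|S|\sqrt m/4$ for small $\eta$. ∎

### E. Discussion on Convergence Time

We make no efficiency claim for the selector of Lemma 2. A simpler selector holds, at each state, a uniformly chosen action among those not yet refuted in the session, and redraws only when that action is refuted.

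By (5), some action survives at each state while $U_k\ne\emptyset$. If the $U_k$ shrink to $y$, eventually only optimal actions survive. On a fixed input the held action is uniform among the survivors, so (3) shows that this selector is valid with cost $|S|(H_m-1)$. Each check then requires only linear programming.

This selector also gives a time bound. Let $\Gamma$ be the smallest positive value of $g_y$. By Lemma 3(a) and (5), with probability at least $1-\beta$, FMS has settled on a best response by the first check with $4\Lambda r_k<\Gamma$. For fixed $|S|,m,n,\delta,\alpha$, this takes $O(\Gamma^{-2}\log\log(1/\Gamma))$ sweeps as $\Gamma\to0$.

Blind FMS is not designed for speed, since an epoch uses about $\epsilon_j^{-6}$ sweeps. It does not improve the rates of [10] or [19], and its timetable requires more coordination than [6].

## IV. Evaluation on Explicit Games

### A. Influence of the Action Spaces

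*Proposition 1:* Let $q=\min\{n-1,\lfloor\log_2m\rfloor\}$. Every game satisfies

$$\kappa(G)\le\min\{|S|(H_m-1),\ |S|(n-1)+1\}\le2|S|q.$$

Some irreducible game has $\kappa(G)\ge|S|q/2$. If $n\ge m$, some irreducible game has $\kappa(G)=|S|(H_m-1)$.

*Proof:* Let $p_\emptyset$ be uniform, and let $p_c$ be uniform on $F(\sigma)$ when $c$ ends in $\sigma$. Along a chain these sets are nested products, so (2) and (3) give the first bound. The second holds because a chain has at most $\ell$ cells. The last follows from $H_m-1\le2\lfloor\log_2m\rfloor$ and $\ell\le2|S|(n-1)$.

For the lower bounds, take uniform transitions and use one of the following matrices at every state. Surplus attacking actions duplicate an existing one, and surplus defending actions pay zero.

- For $n\ge m$, use the detection game $R(d,a)=\mathbf 1\{d=a\}$ on $m$ actions.
- In general, take $d\in\{\pm1\}^q$ and $a\in\{0,\dots,q\}$. Put $R(d,a)=\frac12+\frac{d_a}{4q}$ for $a\ge1$, and $R(d,0)=\frac12-\frac1{4q}\sum_id_i$. The expected payoff is $\frac12+\frac1{4q}\sum_id_i(y_i-y_0)$.

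In both games, $F(y)$ is a product of $J$ subsets of an $I$-element set, with $(J,I)=(|S|,m)$ and $(|S|q,2)$, respectively. Some fully mixed $y$ makes every factor full. At any fully mixed $y$, an arbitrarily small perturbation deletes any chosen element from a factor of size at least two and leaves the rest unchanged. There are finitely many cells, so this can be done within a cell whose closure contains $y$. Successive deletions therefore form a chain.

Given a plan, always delete an element of largest marginal probability in its factor. If the factor has size $i$, the step costs at least $1/i$. The chain thus costs at least $J(H_I-1)$, which gives both lower bounds. ∎

The worst-case cost in known irreducible games is therefore $\Theta(|S|\min\{n,\log m\})$. With Theorem 3, the detection game also shows that the first bound of Theorem 4 is optimal up to $\alpha$ when $n\ge m$.

### B. Influence of the Transitions

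Irreducibility in Theorem 1 cannot be weakened to reachability.

*Proposition 2:* For every $\delta\in(0,1)$, there is a known reachable two-state game in which no learning strategy almost surely settles on a best response against every stationary attacker.

*Proof:* In state 1 the payoff is $1/2$, and the defender chooses to stay or to move to state 2. In state 2 the payoff is the attacker's action $a\in\{0,1\}$, and play returns to state 1. Fix the attacker's behavior in state 1, and let $p$ be its probability of $a=1$ in state 2. Staying is uniquely optimal for $p=1/4$, and moving is uniquely optimal for $p=3/4$.

Suppose a strategy settles correctly for $p=1/4$. Then for some $t$, with positive probability, the defender is in state 1 and holds the pure action of staying in every round from $t$ on. On this event state 2 is visited fewer than $t$ times. The probability of the event under $p=3/4$ is therefore at least $3^{-t}$ times its probability under $p=1/4$. So the strategy fails with positive probability for $p=3/4$. ∎

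The four-bus model of [11] is reachable but not irreducible, because its load-shedding state is absorbing under the joint action $(d_1,a_2)$. After its payoffs are rescaled, Theorem 4 applies with $|S|=m=2$. Blind FMS then learns a best response to any stationary attacker with expected movement at most $1+\alpha$.

## V. Conclusion

We have strengthened the rationality and convergence guarantees of [11] with bounds on total adaptation. In known irreducible games with observed actions, the minimax cost against stationary attackers is exactly $\kappa(G)$, whether or not convergence is required. In unknown reachable games with noisy payoffs and $n\ge m$, the worst-case movement per state is logarithmic in $m$ against stationary attackers, and lies between orders $\sqrt m$ and $\sqrt m\log m$ in self-play.

It remains open to close this logarithmic gap, to determine the complexity of computing $\kappa(G)$, and to decide whether bounded movement is compatible with the fastest convergence rates.
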